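# The exponential statistical manifold: mixed charts, variation independence and smooth space transformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathscr E_p$ be the maximal exponential model at a positive density $p$, and let its model space split into closed subspaces $V_p^1$ and $V_p^2$. Pistone and Rogantin proved in 1999 that the mean values on $V_p^1$ and the canonical coordinate in $V_p^2$ give an injective immersion near $p$. We determine when this mixed parametrization is a chart. If $V_p^1$ contains no copy of $\ell^\infty$, in particular if $V_p^1$ is separable, it is an analytic diffeomorphism of the whole of $\mathscr E_p$ onto an open set. Otherwise no norm on the mean values makes it a local homeomorphism at any point. It is a chart with variation independent components exactly when every element of $V_p^1$ has an everywhere finite moment generating function. We also characterize the splittings whose partial gradients lie in the $x\log x$ class, and the densities at which the mapping induced by a transformation of the sample space is differentiable.

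*Keywords:* exponential statistical manifolds; mean parameters; mixed parametrization; Orlicz spaces; variation independence

## 1. Introduction

This paper concerns mean parameters in the nonparametric theory of statistical manifolds. For the parametric theory we refer to Barndorff-Nielsen (1978) and Amari (1985). The manifold that we use was constructed by Pistone and Sempi (1995) and is reviewed by Pistone (2013).

In a regular exponential family one may replace some canonical parameters by the corresponding mean values. The result is a global chart. Its two components are orthogonal, and they are *variation independent*, that is, their joint range is a Cartesian product (Barndorff-Nielsen 1978). Pistone and Rogantin (1999), cited below as PR, defined the mixed parametrization for any splitting of the model space. Their Theorem 32 states that, near the reference density, it is smooth, orthogonal and one to one, with a one-to-one differential. It gives no information on the range or on the continuity of the inverse.

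PR (Section 3.1) observed that the full mean parameter is not a chart, and Fukumizu (2009) met a similar obstruction for kernel exponential families. Other work has enlarged the manifold to signed densities (Cena and Pistone 2007), changed the model space (Grasselli 2010; Newton 2012), or described the connected components (Santacroce *et al.* 2016). To our knowledge, the splittings for which the parametric theorem survives have not been identified. We identify them here.

The material is arranged in four further sections. Section 2 recalls the framework. Section 3 proves an alternative for the components of a splitting, and solves the problem on partial derivatives left open in PR (Section 6.1.1).

Our main result, Theorem 6, is in Section 4. It gives one necessary and sufficient condition for the mixed parametrization to be a chart, and another for it to be a chart with variation independent components.

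Section 5 treats the mapping of densities induced by a measurable transformation. PR (Proposition 33) proved its continuity and gave a sufficient condition for directional differentiability; for the calculus on finite spaces see Pistone (2025). We show that the mapping is locally Lipschitz. At each density it is either analytic or not Gateaux differentiable, and an explicit condition decides which.

## 2. The exponential manifold

### 2.1. Functional framework

Let $(X,\mathscr X,\mu)$ be $\sigma$-finite, and let $\mathscr M$ be the set of almost surely positive probability densities. For $p\in\mathscr M$ we write $\mathrm P_p$ and $\mathrm E_p$ for probability and expectation, and $|\cdot|_{\alpha,p}$ for the norm of $L^\alpha(p)$. Convergence in probability does not depend on $p$.

The Orlicz space $L^{\phi_1}(p)$ is defined by the norm
$$\|u\|_p=\inf\{r>0:\mathrm E_p[\cosh(u/r)]\le2\},$$
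and $B_p$ is its subspace of centred elements. The centred elements of the $x\log x$ class form a predual ${}^*B_p$ of $B_p$ (PR, Proposition 8), in which the bounded elements are dense. The closure of the simple functions in $L^{\phi_1}(p)$ is
$$M_p=\{u:\mathrm E_p[\mathrm e^{tu}]<\infty\text{ for all }t\in\mathbb R\}.$$

If $\|u\|_p\le1$, then $\mathrm E_p[\mathrm e^{|u|}]\le4$. Using also $x^\alpha\le(\alpha/\mathrm e)^\alpha\mathrm e^x$, we obtain
$$|u|_{\alpha,p}\le4^{1/\alpha}\frac{\alpha}{\mathrm e}\|u\|_p,\qquad \|1_A\|_p\ge\frac1{\log(4/\mathrm P_p(A))}.\tag{1}$$
Thus a norm-bounded sequence that converges in probability converges in every $L^\alpha(p)$, $\alpha<\infty$. By Fatou's lemma, the norm is lower semicontinuous for convergence in probability.

### 2.2. The maximal exponential model

Let $K_p(u)=\log\mathrm E_p[\mathrm e^u]$ on $B_p$, and let $\mathscr S_p$ be the interior of its proper domain. For any $u\in L^{\phi_1}(p)$ with $\mathrm e^u$ integrable, put $e_p(u)=\mathrm e^up/\mathrm E_p[\mathrm e^u]$. The maximal exponential model is $\mathscr E_p=e_p(\mathscr S_p)$, and the inverse $s_p:\mathscr E_p\to\mathscr S_p$ is a global chart. The domain of $K_p$ is convex and contains the unit ball, so
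$$e_p(u)\in\mathscr E_p\iff \mathrm E_p[\mathrm e^{\alpha u}]<\infty\text{ for some }\alpha>1.\tag{2}$$

**Proposition 1 (Known properties).**

(a) *A density $q\in\mathscr M$ belongs to $\mathscr E_p$ if and only if $q/p\in L^{1+\varepsilon}(p)$ and $p/q\in L^{1+\varepsilon}(q)$ for some $\varepsilon>0$. In that case $\mathscr E_q=\mathscr E_p$, and $L^{\phi_1}(q)=L^{\phi_1}(p)$ with equivalent norms.*

(b) *The set $\mathscr E_p$ is convex.*

(c) *The functional $K_p$ is analytic on $\mathscr S_p$. If $q=e_p(u)$, then $\mathrm DK_p(u)v=\mathrm E_q[v]$ and $\mathrm D^2K_p(u)(v,w)=\mathrm{cov}_q[v,w]$.*

*Proof.* For (a) and (b) see Santacroce *et al.* (2016, Proposition 4.1, Theorem 4.7 and Proposition 4.21). For the derivatives and for analyticity near $0$ see Pistone (2013, Propositions 3 and 5). Analyticity at $u$ follows from $K_p(u+w)=K_p(u)+\mathrm E_q[w]+K_q(w-\mathrm E_q[w])$. □

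## 3. Splitting

A *splitting* is a decomposition $B_p=V_p^1\oplus V_p^2$ into closed subspaces. Its projections $P_1,P_2$ are bounded.

### 3.1. Strongly embedded subspaces

The following notion comes from the work of Kadec and Pełczyński (1962); see Astashkin (2022) for Orlicz spaces.

**Definition 2 (Strong embedding).** *A closed subspace $V\subset B_p$ is* strongly embedded *if there is a constant $C$ such that $\|v\|_p\le C|v|_{2,p}$ for all $v\in V$.*

Such a subspace is isomorphic to a Hilbert space. It is also the first component of a splitting, since the $L^2(p)$-orthogonal projection onto it is bounded on $B_p$.

**Proposition 3.** *Let $V\subset B_p$ be a closed subspace, let $q\in\mathscr E_p$ and let $1\le\alpha<\infty$. The following are equivalent.*

(a) *$V$ is strongly embedded.*

(b) *No sequence of unit vectors of $V$ tends to $0$ in probability.*

(c) *For some $C$ and all $v\in V$, $\|v\|_p\le C\,|v-\mathrm E_q[v]|_{\alpha,q}$.*

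*Proof.* A sequence violating (b) is bounded in $L^{\phi_1}(q)$. It therefore tends to $0$ in $L^\alpha(q)$ and violates (c).

If (c) fails, there are unit vectors $v_n$ such that the bounded sequence $v_n-\mathrm E_q[v_n]$ tends to $0$ in probability. Its $p$-expectation $-\mathrm E_q[v_n]$ then tends to $0$, so (b) fails. Finally, (a) is the case $q=p$, $\alpha=2$ of (c). □

We shall use two classical facts about a bounded operator $T$ from $L^\infty(\mu)$ to a Banach space; see Diestel and Uhl (1977, Chapter VI).

- If $T$ is weakly compact, it maps weakly compact sets to norm compact sets. This is the Dunford–Pettis property (Grothendieck 1953).
- If $T$ is not weakly compact, it is an isomorphism on some subspace isomorphic to $\ell^\infty$ (Rosenthal 1970).

**Proposition 4 (Alternative for splittings).** *If the component $V_p^1$ of a splitting is not strongly embedded, then it contains an isomorphic copy of $\ell^\infty$, and it is not contained in $M_p$.*

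The usual passage to almost disjoint functions, due to Kadec and Pełczyński, is not available, because $\|u1_A\|_p$ need not be small when $\mathrm P_p(A)$ is small. Instead we find an infinite-dimensional subspace whose unit ball is dominated by a single function.

*Proof.* Take unit vectors $v_n\in V_p^1$ tending to $0$ in probability.

*Step 1: selection.* We use Mazur's method. Given a finite-dimensional space $G\subset B_p$ and $\varepsilon>0$, all large $n$ satisfy
$$\|x\|_p\le(1+\varepsilon)\|x+av_n\|_p\qquad(x\in G,\ a\in\mathbb R).$$
Otherwise there would be unit vectors $x_k\to x$ in $G$, numbers $a_k$ and indices $n_k\to\infty$ with $\|x_k+a_kv_{n_k}\|_p<1/(1+\varepsilon)$. Then $|a_k|\le2$, so $x_k+a_kv_{n_k}\to x$ in probability. This contradicts lower semicontinuity.

Apply this successively with numbers $\varepsilon_n$ such that $\prod(1+\varepsilon_n)\le2$. We obtain a subsequence which, after relabelling, satisfies
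$$\Big\|\sum_{i\le n}a_iv_i\Big\|_p\le2\Big\|\sum_{i\le m}a_iv_i\Big\|_p\quad(n\le m),\qquad \mathrm P_p(A_n)\le20^{-n},\tag{3}$$
where $A_n=\{|v_n|>2^{-n}\}$. Its closed span $W$ is infinite dimensional.

*Step 2: domination.* The unit sphere of the span of $v_1,\dots,v_n$ has a $\frac12$-net $N_n$ with at most $5^n$ points. Put $h_n=\max_{w\in N_n}|w|$, so that $\mathrm E_p[\mathrm e^{h_n}]\le4\cdot5^n$. Each $x$ in the unit ball of this span can be written as $\sum_{k\ge0}\lambda_kw_k$ with $w_k\in N_n$ and $0\le\lambda_k\le2^{-k}$. Hence $|x|\le2h_n$.

Define
$$D_n=A_n\setminus\bigcup_{m>n}A_m,\qquad h=4+4\sum_nh_n1_{D_n}.$$
The sets $D_n$ are disjoint. By the Borel–Cantelli lemma they cover $\bigcup A_n$ up to a null set. The Cauchy–Schwarz inequality gives
$$\mathrm E_p[\mathrm e^{(h-4)/8}]\le1+\sum_n\mathrm E_p[\mathrm e^{h_n/2}1_{A_n}]\le1+\sum_n(4\cdot5^n20^{-n})^{1/2}=3,$$
so $h\in L^{\phi_1}(p)$.

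Let $v=\sum a_iv_i$ be a finite sum of norm at most $1$. By (3), $|a_i|\le4$. On $D_n$ the sum of the first $n$ terms has modulus at most $4h_n$, and the remaining terms contribute at most $4\sum_{i>n}2^{-i}\le4$. Outside $\bigcup A_n$ we have $|v|\le4$. Passing to limits,
$$|v|\le\|v\|_p\,h\quad\text{almost surely, for each }v\in W.\tag{4}$$

*Step 3: factorization.* Let $\mathscr G$ be the $\sigma$-algebra generated by the $v_n$. For $v\in W$ and $g\in L^\infty(\mu)$ put
$$Rv=v/h,\qquad Tg=P_1(gh-\mathrm E_p[gh]),\qquad T'g=\mathrm E_p[Tg\mid\mathscr G].$$
By (4), $R:W\to L^\infty(\mu)$ is bounded. The operators $T,T'$ are bounded into $B_p$, and $TRv=T'Rv=v$.

Suppose that $T$ is weakly compact. Then the closed unit ball $U=TR(U)$ of $W$ is weakly compact, and hence so is $R(U)$. By the Dunford–Pettis property, $U=T(R(U))$ is norm compact, which is impossible. The same argument applies to $T'$. By Rosenthal's theorem, the ranges of both operators contain $\ell^\infty$.

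The range of $T$ lies in $V_p^1$, which proves the first assertion. If $V_p^1\subset M_p$, Jensen's inequality shows that $T'$ takes values among the $\mathscr G$-measurable elements of $M_p$. These form a separable space, because simple functions are dense in it and $\mathscr G$ is countably generated. Such a space cannot contain $\ell^\infty$. □

### 3.2. Partial derivatives of $K_p$

The differential $\mathrm DK_p(u)$ is represented by $e_p(u)/p-1\in{}^*B_p$. PR ask for general conditions under which the partial derivatives $\partial_iK_p(u)=\mathrm DK_p(u)\circ P_i$ also belong to ${}^*B_p$.

**Proposition 5 (Partial gradients).** *For a splitting of $B_p$, the following are equivalent.*

(a) *Both partial derivatives belong to ${}^*B_p$ for all $u$ near $0$.*

(b) *Both belong to ${}^*B_p$ for all $u\in\mathscr S_p$.*

(c) *The closed unit balls of $V_p^1$ and $V_p^2$ are closed under convergence in probability.*

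*Proof.* We show that each condition is equivalent to the weak\* continuity of $P_1$, that is, to $P_1^*({}^*B_p)\subset{}^*B_p$.

This inclusion implies (b), and (b) implies (a). Assume (a). Every centred $g$ with small supremum norm equals $e_p(u)/p-1$ for some $u$ near $0$. Such $g$ span a dense subspace of ${}^*B_p$, and ${}^*B_p$ is closed in $B_p^*$. The inclusion follows.

On bounded subsets of $B_p$ the weak\* topology is the weak topology of $L^2(p)$, since the centred elements of $L^2(p)$ are dense in ${}^*B_p$. A bounded convex subset of $B_p$ is therefore weak\* compact if and only if it is closed in $L^2(p)$, or equivalently closed in probability. This applies to the unit ball of $B_p$.

If $P_1$ is weak\* continuous, both components are weak\* closed, and (c) follows. Conversely, assume (c), and let a bounded net $u_\lambda$ converge weak\* to $u$. The net $(P_1u_\lambda,P_2u_\lambda)$ lies in a weak\* compact subset of $V_p^1\times V_p^2$. Its only possible cluster point is $(P_1u,P_2u)$. Thus $P_1$ is weak\* continuous on bounded sets, and hence everywhere by the Krein–Šmulian theorem. □

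The condition can fail even when $V_p^1$ is a line: take for $V_p^2$ the kernel of an element of $B_p^*\setminus{}^*B_p$.

## 4. Mixed parametrization

### 4.1. Charts and mean parameters

Given a splitting, we identify the annihilator of $V_p^2$ with $(V_p^1)^*$. The mixed parametrization is
$$F:\mathscr E_p\ni q\mapsto\big(\eta_1(q),\,P_2s_p(q)\big)\in(V_p^1)^*\times V_p^2,\qquad \eta_1(q)(v)=\mathrm E_q[v].$$
Its components are *orthogonal* if, at every $q$, the curves with constant first component are orthogonal for $\mathrm{cov}_q$ to those with constant second component. The analogue of the closed convex support is
$$\mathscr C=\{m\in(V_p^1)^*:\ m(v)\le\operatorname{ess\,sup}v\ \text{ for all }v\in V_p^1\}.$$

**Theorem 6 (Mixed charts).** *Let $B_p=V_p^1\oplus V_p^2$ be any splitting.*

(a) *On the whole of $\mathscr E_p$, the mapping $F$ is analytic and one to one, its differential is one to one, and its components are orthogonal.*

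(b) *Suppose that $V_p^1$ contains no isomorphic copy of $\ell^\infty$, or equivalently that it is strongly embedded. Then $F$ is an analytic diffeomorphism of $\mathscr E_p$ onto an open subset of $(V_p^1)^*\times V_p^2$, and $\eta_1(\mathscr E_p)=\operatorname{int}\mathscr C$.*

(c) *Suppose that $V_p^1$ contains a copy of $\ell^\infty$. Then $F(\mathscr E_p)$ is meagre. Moreover, let $\mathscr W\subset\mathscr E_p$ be open and non-empty, and let $Z$ be a linear subspace of $(V_p^1)^*$ containing $\eta_1(\mathscr W)$, equipped with any norm. Then $F$ is not a homeomorphism of $\mathscr W$ onto its image in $Z\times V_p^2$.*

(d) *The mapping $F$ is a chart with variation independent components if and only if $V_p^1\subset M_p$. In that case*
$$F(\mathscr E_p)=\operatorname{int}\mathscr C\times(\mathscr S_p\cap V_p^2).$$

Part (a) only carries the argument of PR from a ball to the whole model. The new assertions are (b)–(d).

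*Proof.*

(a) We first record a standard uniqueness argument. Let $q,r\in\mathscr M$, and let $\log(r/q)=v+\text{constant}$, where $v$ has the same finite mean under $q$ and $r$. Then
$$\int(r-q)\log(r/q)\,\mathrm d\mu=0,\quad\text{and hence }r=q.\tag{5}$$
This proves that $F$ is one to one. By Proposition 1(c), $F$ is analytic, and its differential in the chart $s_p$ is
$$w\mapsto\big(\mathrm{cov}_q[w,\cdot\,]|_{V_p^1},\ P_2w\big).\tag{6}$$
The kernel of the second component is $V_p^1$. The kernel of the first consists of the vectors orthogonal to $V_p^1$. These kernels are orthogonal and meet only in $0$.

(b) The two hypotheses are equivalent by Proposition 4, since a Hilbert space contains no copy of $\ell^\infty$. By Proposition 3 and (1), $\mathrm{cov}_q$ is an inner product on $V_p^1$ that defines an equivalent norm. The Riesz theorem shows that $w\mapsto\mathrm{cov}_q[w,\cdot\,]$ is an isomorphism of $V_p^1$ onto its dual.

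Thus the triangular operator (6) is invertible at every $q$. The analytic inverse function theorem (Whittlesey 1965) and part (a) give the first assertion.

The set $\eta_1(\mathscr E_p)$ is therefore open. It is convex by Proposition 1(b). For $v\in V_p^1$ and a non-null set $A=\{v>t\}$, the densities $\{\varepsilon+(1-\varepsilon)1_A/\mathrm P_p(A)\}p$, $0<\varepsilon<1$, belong to $\mathscr E_p$. It follows that
$$\sup_{q\in\mathscr E_p}\mathrm E_q[v]=\operatorname{ess\,sup}v.$$
Since $V_p^1$ is reflexive, the Hahn–Banach theorem shows that the closure of $\eta_1(\mathscr E_p)$ is $\mathscr C$. An open convex set is the interior of its closure.

(c) For $k\ge1$ define $T_k:L^{1+1/k}(p)\to(V_p^1)^*$ by $(T_kg)(v)=\mathrm E_p[gv]$. If its range were not meagre, $T_k$ would be onto and open. This would give $\|v\|_p\le C|v|_{k+1,p}$ on $V_p^1$, contrary to Proposition 3. By Proposition 1(a), these ranges cover $\eta_1(\mathscr E_p)$. Hence $\eta_1(\mathscr E_p)\times V_p^2$ is meagre, and so is its subset $F(\mathscr E_p)$.

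For the second assertion, fix $q\in\mathscr W$. We may assume that $\eta_1:\mathscr W\to Z$ is continuous at $q$. Choose $\alpha\ge2$ so large that every $w\in L^{\phi_1}(q)$ with $\|w\|_q\le1/\alpha$ satisfies
$$e_q(w)\in\mathscr W,\qquad\|\eta_1(e_q(w))-\eta_1(q)\|_Z\le1.$$
For $g\in L^\alpha(q)$, let $\Gamma g$ be the restriction of $\mathrm{cov}_q[g,\cdot\,]$ to $V_p^1$. For the above $w$ we have
$$\Gamma(\mathrm e^w-1)=\mathrm E_q[\mathrm e^w]\,\{\eta_1(e_q(w))-\eta_1(q)\}.\tag{7}$$

If $g\ge0$ and $|g|_{\alpha,q}\le2^{1/\alpha}-1$, then $w=\log(1+g)$ satisfies
$$\mathrm E_q[\cosh(\alpha w)]\le\mathrm E_q[(1+g)^\alpha]\le2.$$
So (7) gives $\Gamma g\in Z$ and $\|\Gamma g\|_Z\le2$. By scaling and taking positive and negative parts, $\Gamma$ is bounded from $L^\alpha(q)$ to $Z$.

By Proposition 3 and the equivalence of norms, there are $v_n\in V_p^1$ with $\|v_n\|_q=1/(2\alpha)$ that tend to $0$ in probability. Since $\mathrm E_q[\mathrm e^{2\alpha|v_n|}]\le4$, we have $\mathrm e^{v_n}\to1$ in $L^\alpha(q)$. Put $q_n=e_q(v_n)\in\mathscr W$. By (7), $\eta_1(q_n)\to\eta_1(q)$ in $Z$. Also $s_p(q_n)=s_p(q)+v_n$. Thus $F(q_n)\to F(q)$, although $q_n$ does not tend to $q$.

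(d) *Sufficiency.* Let $V_p^1\subset M_p$. By Proposition 4, part (b) applies. Hölder's inequality and (2) give $\mathscr S_p+V_p^1=\mathscr S_p$, so $P_2\mathscr S_p=\mathscr S_p\cap V_p^2$.

Fix $u_2$ in this set and $r\in\mathscr E_p$. We must show that $F$ attains $(\eta_1(r),u_2)$. Put $q_0=e_p(u_2)$. For $v\in V_p^1$ write $\tilde v=v-\mathrm E_r[v]$ and
$$J(v)=\mathrm E_{q_0}[\mathrm e^{\tilde v}]=\exp\{K_p(u_2+v)-K_p(u_2)-\mathrm E_r[v]\}.$$
This function is convex and smooth on all of $V_p^1$.

Choose $\varepsilon>0$ with $r/q_0\in L^{1+\varepsilon}(q_0)$, and put $\theta=\varepsilon/(1+\varepsilon)$. From $\mathrm e^x\ge x^+$ and Hölder's inequality,
$$\frac\theta2\,\mathrm E_r[|\tilde v|]\le\mathrm E_r[\mathrm e^{\theta\tilde v}]\le|r/q_0|_{1+\varepsilon,q_0}\,J(v)^\theta.$$
By Proposition 3, $J(v)\to\infty$ as $\|v\|_p\to\infty$. Since $V_p^1$ is reflexive, $J$ attains its minimum at some $v$. The vanishing of the derivative there means that $\eta_1(e_p(u_2+v))=\eta_1(r)$, as required.

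*Necessity.* If $F$ is a chart, then (c) is excluded and (b) applies. Suppose that $v\in V_p^1\setminus M_p$. We construct a translate of the exponential family generated by $v$ that is not steep.

After multiplying $v$ by a real number, we may assume that $\sup\{t:\mathrm E_p[\mathrm e^{tv}]<\infty\}=1$. For $k\ge1$ let $\pi_k=\mathrm P_p(k\le v<k+1)$. The root test gives $\limsup k^{-1}\log\pi_k=-1$. Hence, with $\log0=-\infty$,
$$d_k=3\log k+(k+\log\pi_k)^+=o(k).$$
Define
$$u=-\sum_{k\ge1}d_k1_{\{k\le v<k+1\}}.$$
Then $-Cv^+\le u\le0$ for some $C$. Thus $u\in L^{\phi_1}(p)$, and $q_0=e_p(u)\in\mathscr E_p$ by (2).

Since $\pi_k\mathrm e^{k-d_k}\le k^{-3}$, we have $\mathrm E_p[(1+v^+)\mathrm e^{u+v}]<\infty$. So $\bar q=e_p(u+v)$ is a density and $\bar q/p$ belongs to the $x\log x$ class. Consequently $\bar m(w)=\mathrm E_{\bar q}[w]$ defines an element of $(V_p^1)^*$. On the other hand, for every $\alpha>1$,
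$$\mathrm E_p[\mathrm e^{\alpha(u+v)}]\ge\sum_k\pi_k\mathrm e^{\alpha(k-d_k)}=\infty,$$
so $\bar q\notin\mathscr E_p$.

We claim that nevertheless $\bar m\in\eta_1(\mathscr E_p)$. Write $\min(\bar q,p)=cr$, where $r\in\mathscr M$ and $0<c<1$. The function $\log(r/p)$ belongs to $L^{\phi_1}(p)$ and is bounded above, so $r\in\mathscr E_p$. Since $(\bar q-cr)/(1-c)$ is a non-negative probability density,
$$\bar m=c\,\eta_1(r)+(1-c)m'\quad\text{for some }m'\in\mathscr C.$$
By (b), $\eta_1(r)$ is interior to $\mathscr C$. Hence $\bar m\in\operatorname{int}\mathscr C=\eta_1(\mathscr E_p)$.

If $F(\mathscr E_p)$ were a product, some $q\in\mathscr E_p$ would have first component $\bar m$ and the same second component as $q_0$. Then $\log(q/\bar q)$ would be an element of $V_p^1$ plus a constant. By (5), $q=\bar q$, which is a contradiction. □

Under the hypothesis of (b), every non-empty level set of $\eta_1$ is an analytic submanifold. If $V_p^1\subset M_p$, it meets each family $\{e_q(v):v\in V_p^1\}$, $q\in\mathscr E_p$, in exactly one point. This point is the information projection of Csiszár (1975), and it depends analytically on $q$ and on the prescribed means.

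### 4.2. Some examples

Let $\mu$ be the law of a sequence $(\xi_i)$ of independent variables, either all symmetric signs or all standard Gaussian, and let $p=1$. Let $V_p^1$ be the $L^2$-closure of the centred polynomials of degree at most two.

Hypercontractivity (Bonami 1970; Nelson 1973) gives $|v|_{\alpha,p}\le(\alpha-1)|v|_{2,p}$ for $v\in V_p^1$ and $\alpha\ge2$. Expanding $\cosh$, we get $\|v\|_p\le2\mathrm e\,|v|_{2,p}$. So $V_p^1$ is strongly embedded, and the orthogonal splitting gives a global analytic chart.

For signs the polynomials are bounded, so $V_p^1\subset M_p$. The first and second moments of infinitely many spins are therefore variation independent of the higher interactions on $\mathscr E_p$. In the Gaussian case $\xi_1^2-1\notin M_p$, and variation independence fails.

## 5. Transformation of the sample space

Let $\varphi:(X,\mathscr X)\to(Y,\mathscr Y)$ be measurable, with $\nu=\mu\circ\varphi^{-1}$ $\sigma$-finite. Let $\hat\varphi(q)=\hat q$ be the $\nu$-density of the image of $q\cdot\mu$. We identify functions on $Y$ with functions measurable for $\mathscr A=\varphi^{-1}(\mathscr Y)$. In the charts at $q$ and $\hat q$, the mapping $\hat\varphi$ is
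$$\hat\varphi_q(u)=\Lambda_q(u)-\mathrm E_q[\Lambda_q(u)],\qquad\Lambda_q(u)=\log\mathrm E_q[\mathrm e^u\mid\mathscr A].$$
As in the proof of PR, Proposition 33, Jensen's inequality for $x^\alpha+x^{-\alpha}$, $\alpha>1$, gives
$$\|\Lambda_q(u)\|_q\le\|u\|_q\qquad(u\in L^{\phi_1}(q),\ \|u\|_q<1).\tag{8}$$

In this section we use the splitting of $B_q$ with $P_1=\mathrm E_q[\,\cdot\mid\mathscr A]$. For small $v\in V_q^1$ and $w\in V_q^2$ we have $\hat\varphi_q(v+w)=v+\hat\varphi_q(w)$. Thus $\hat\varphi$ becomes the first projection in the coordinates
$$\Psi(v+w)=(v+\hat\varphi_q(w),w),\qquad\Psi^{-1}(v,w)=v-\hat\varphi_q(w)+w.\tag{9}$$

### 5.1. Regularity of the transformation

**Proposition 7 (Lipschitz regularity).** *For every $q\in\mathscr M$, $\hat\varphi_q$ is Lipschitz near $0$. Hence $\Psi$ is bi-Lipschitz near $0$.*

*Proof.* Let $u,u'\in B_q$ have norms less than $1/8$, and put $r=e_q(u)$. From $\mathrm E_q[\mathrm e^{2|u|}]\le4$ and $\mathrm E_q[\mathrm e^u]\ge1$, we get $\mathrm E_q[(r/q)^2]\le4$ and $\mathrm E_r[(q/r)^2]\le4$.

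If $\|f\|_q\le1$, the Cauchy–Schwarz inequality gives $\mathrm E_r[\cosh(f/2)]\le2\sqrt2<3$. By convexity, $\mathrm E_r[\cosh(f/4)]\le2$. Thus $\|\cdot\|_r\le4\|\cdot\|_q$, and in the same way $\|\cdot\|_q\le4\|\cdot\|_r$. Now (8), applied at $r$, yields
$$\|\Lambda_q(u')-\Lambda_q(u)\|_q=\|\Lambda_r(u'-u)\|_q\le16\|u'-u\|_q.$$
Centring is a bounded linear operation, so the result follows. □

**Definition 8 (Tame transformation).** *Let $a_q$ equal $\mathrm P_q(A)$ on each atom $A$ of $\mathscr A$, and $0$ outside the atoms. For $H\in\mathscr X$ put*
$$b_q(H)=\min\{\mathrm P_q(H\mid\mathscr A),\,1-\mathrm P_q(H\mid\mathscr A)\}.$$
*We call $\varphi$* tame at $q$ *if there are $C,\gamma>0$ such that, for every $H\in\mathscr X$, $b_q(H)\le Ca_q^\gamma$ almost surely.*

So a tame transformation loses no information outside the atoms, and its conditional laws on small atoms are nearly degenerate.

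**Theorem 9 (Smooth space transformations).** *For $q\in\mathscr M$ the following are equivalent.*

(a) *$\varphi$ is tame at $q$.*

(b) *$\hat\varphi$ is an analytic submersion near $q$.*

(c) *$\hat\varphi_q$ has a derivative at $0$, in the norm of $B_{\hat q}$, in every direction of $B_q$.*

(d) *The set $\mathscr N=\{r\in\mathscr E_q:\hat r=\hat q\}$ is a $C^1$ submanifold near $q$.*

*Proof.* Clearly (b) implies (c) and (d).

*(a) implies (b).* Let $w\in V_q^2$, let $k\ge1$ be an integer and put $\alpha=1+1/\gamma$. We claim that
$$\mathrm E_q[|w|^k\mid\mathscr A]\le C_1\,3^k\,|w|_{k\alpha,q}^k\quad\text{almost surely},\tag{10}$$
with $C_1$ independent of $w$ and $k$.

Outside the atoms, every event agrees almost surely with an event of $\mathscr A$. Hence $w=\mathrm E_q[w\mid\mathscr A]=0$ there.

Now let $A$ be an atom of mass $a$, let $\mathrm E_A$ denote expectation given $A$, and put $\delta=Ca^\gamma$. If $\delta\ge1/4$, then $a\ge(4C)^{-1/\gamma}$, and (10) follows from $\mathrm E_A[|w|^k]\le a^{-1}\mathrm E_q[|w|^k]$.

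If $\delta<1/4$, let $m$ be a median of $w$ given $A$. The events $\{w>m\}$ and $\{w<m\}$ have conditional probability at most $1/2$, and therefore at most $\delta$. So $G=\{w\ne m\}$ has conditional probability at most $2\delta<1/2$. Since $\mathrm E_A[w]=0$, we get $|m|\le2\mathrm E_A[|w|1_G]$. The Jensen and Hölder inequalities give
$$\mathrm E_A[|w|^k]\le(1+2^k)\,\mathrm E_A[|w|^k1_G]\le3^k(2Ca^\gamma)^{1-1/\alpha}a^{-1/\alpha}|w|_{k\alpha,q}^k.$$
The powers of $a$ cancel, which proves (10).

By (1), $|w|_{k\alpha,q}^k\le4\alpha^kk!\,\|w\|_q^k$. The conditional Hölder inequality now shows that the multilinear mapping
$$(V_q^2)^k\ni(w_1,\dots,w_k)\mapsto\mathrm E_q[w_1\cdots w_k\mid\mathscr A]\in L^\infty$$
has norm at most $4C_1(3\alpha)^kk!$. Consequently
$$w\mapsto\mathrm E_q[\mathrm e^w\mid\mathscr A]=\sum_{k\ge0}\frac{\mathrm E_q[w^k\mid\mathscr A]}{k!}$$
is analytic from a ball of $V_q^2$ into $L^\infty$. The logarithm is analytic near $1$ in this Banach algebra, and $L^\infty$ embeds continuously in $L^{\phi_1}(q)$. Thus both mappings in (9) are analytic near $0$, and (b) follows.

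*If (a) fails, then (c) and (d) fail.* We first find disjoint sets $A_n\in\mathscr A$ and events $H_n$ such that
$$\mathrm P_q(A_n)=\mathrm e^{-t_n},\qquad t_n\ge2n,\qquad b_q(H_n)\ge\mathrm e^{-t_n/n}\ \text{ on }A_n.\tag{11}$$

Suppose that some $b_q(H)$ does not vanish outside the atoms. Then $b_q(H)\ge\varepsilon>0$ on a non-null atomless set of $\mathscr A$. Choose in it disjoint $A_n$ with $0<\mathrm P_q(A_n)\le\min(\mathrm e^{-2n},\varepsilon^n)$, and take $H_n=H$.

Otherwise, the failure of tameness for $C=\mathrm e^2$ and $\gamma=1/n$ gives an atom $A_n$ and an event $H_n$ with $b_q(H_n)>\mathrm e^2\mathrm P_q(A_n)^{1/n}$ on $A_n$. In particular $\mathrm P_q(A_n)<\mathrm e^{-2n}$. A subsequence of distinct atoms, after relabelling, satisfies (11).

We exchange $H_n$ with its complement wherever its conditional probability exceeds $1/2$. We may then assume that $\beta_n=\mathrm P_q(H_n\mid\mathscr A)=b_q(H_n)$. Put
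$$w=\sum_nt_n1_{A_n}(1_{H_n}-\beta_n).$$
Since $\mathrm E_q[\mathrm e^{|w|/2}]\le1+\sum\mathrm e^{-t_n/2}<\infty$, we have $w\in V_q^2$. For small $\tau>0$, on $A_n$,
$$\Lambda_q(\tau w)\ge\log\beta_n+\tau t_n(1-\beta_n)\ge t_n\Big(\frac\tau2-\frac1n\Big).$$
By (1), it follows that
$$\|\hat\varphi_q(\tau w)\|_q\ge\lim_n\frac{t_n(\tau/2-1/n)-\mathrm E_q[\Lambda_q(\tau w)]}{t_n+\log4}=\frac\tau2.\tag{12}$$

On the other hand,
$$0\le\Lambda_q(\tau w)\le\mathrm E_q[\mathrm e^{\tau w}-1-\tau w\mid\mathscr A],$$
and the right-hand side has expectation $O(\tau^2)$. So $\hat\varphi_q(\tau w)/\tau\to0$ in $L^1(q)$. A limit in norm would also be $0$, contrary to (12). Hence (c) fails.

Finally, put $u_\tau=\tau w-\hat\varphi_q(\tau w)$. By (8) and (9), $\|u_\tau\|_q=O(\tau)$ and $e_q(u_\tau)\in\mathscr N$. Suppose that (d) holds. Then the distance from $u_\tau$ to the tangent space of $\mathscr N$ at $q$ is $o(\tau)$. Since $\eta_1$ is constant on $\mathscr N$, (6) shows that this tangent space is orthogonal to $V_q^1$, and so lies in $V_q^2$. Therefore $\|P_1u_\tau\|_q=o(\tau)$. But $P_1u_\tau=-\hat\varphi_q(\tau w)$, which contradicts (12). □

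### 5.2. Non-atomic sample spaces

PR mention constant, injective and finite-valued transformations as trivial cases of differentiability. On a non-atomic space, combinations of these are the only cases.

**Corollary 10.** *Let $\mu$ be non-atomic. Suppose that $\mathscr A$ has finitely many atoms and agrees with $\mathscr X$ outside them, up to null sets. Then $\hat\varphi$ is analytic everywhere. In every other case it is nowhere Gateaux differentiable.*

*Proof.* Every atom $A$ of $\mathscr A$ contains an event of conditional probability $1/2$. Tameness at any $q$ therefore forces $\mathrm P_q(A)\ge(2C)^{-1/\gamma}$, so there are finitely many atoms. It also forces the two $\sigma$-algebras to agree outside the atoms. Conversely, these two properties give tameness at every $q$, for large $C$. Now apply Theorem 9. □

For instance, on the unit square the densities with one given marginal (PR, Proposition 35) form locally a Lipschitz graph, by Proposition 7. They do not form a $C^1$ submanifold at any point.

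### 5.3. Two examples

When there are atoms, smoothness can depend on the density. On $\{1,2,\dots\}\times\{0,1\}$ with counting measure, let $\varphi(n,z)=n$ and
$$p(n,z)=2^{-n-1},\qquad q(n,1)=4^{-n},\qquad q(n,0)=2^{-n}-4^{-n}.$$
Both densities have marginal $2^{-n}$. Since $2^{-n}\le q/p\le2$, we have $q\in\mathscr E_p$. The transformation is tame at $q$, with $C=\gamma=1$, but not at $p$. The same set $\mathscr N$ is thus an analytic submanifold near $q$ and is not a $C^1$ submanifold near $p$.

The second example shows that the chart requirement in Theorem 6(d) cannot be omitted. Let $\mathscr A$ contain sets of arbitrarily small positive probability, and take $P_1=\mathrm E_p[\,\cdot\mid\mathscr A]$. By (1), the centred indicators of such sets show that $V_p^1$ is not strongly embedded.

Given $q_0,r\in\mathscr E_p$, put $q=q_0\hat r/\hat q_0$. Jensen's inequality and Proposition 1(a) give $\hat r\in\mathscr E_{\hat q_0}$, and then $q\in\mathscr E_p$. This density has the first component of $r$ and the second component of $q_0$. So the range of $F$ is a product, although $F$ is not a chart. We have not characterized variation independence among the splittings of Theorem 6(c).

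## References

Amari, S.-I. (1985) *Differential-Geometrical Methods in Statistics*. Berlin: Springer-Verlag.

Astashkin, S.V. (2022) The structure of subspaces in Orlicz spaces between $L^1$ and $L^2$. arXiv:2208.07215.

Barndorff-Nielsen, O.E. (1978) *Information and Exponential Families in Statistical Theory*. New York: Wiley.

Bonami, A. (1970) Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier*, **20**, 335–402.

Cena, A. and Pistone, G. (2007) Exponential statistical manifold. *Ann. Inst. Statist. Math.*, **59**, 27–56.

Csiszár, I. (1975) $I$-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, **3**, 146–158.

Diestel, J. and Uhl, J.J. (1977) *Vector Measures*. Providence, RI: American Mathematical Society.

Fukumizu, K. (2009) Exponential manifold by reproducing kernel Hilbert spaces. In *Algebraic and Geometric Methods in Statistics*. Cambridge: Cambridge University Press.

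Grasselli, M.R. (2010) Dual connections in nonparametric classical information geometry. *Ann. Inst. Statist. Math.*, **62**, 873–896.

Grothendieck, A. (1953) Sur les applications linéaires faiblement compactes d'espaces du type $C(K)$. *Canad. J. Math.*, **5**, 129–173.

Kadec, M.I. and Pełczyński, A. (1962) Bases, lacunary sequences and complemented subspaces in the spaces $L_p$. *Studia Math.*, **21**, 161–176.

Nelson, E. (1973) The free Markoff field. *J. Funct. Anal.*, **12**, 211–227.

Newton, N.J. (2012) An infinite-dimensional statistical manifold modelled on Hilbert space. *J. Funct. Anal.*, **263**, 1661–1681.

Pistone, G. (2013) Nonparametric information geometry. arXiv:1306.0480.

Pistone, G. (2025) Affine calculus for constrained minima of the Kullback–Leibler divergence. arXiv:2502.02177.

Pistone, G. and Rogantin, M.P. (1999) The exponential statistical manifold: mean parameters, orthogonality and space transformations. *Bernoulli*, **5**, 721–760.

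Pistone, G. and Sempi, C. (1995) An infinite-dimensional geometric structure on the space of all the probability measures equivalent to a given one. *Ann. Statist.*, **23**, 1543–1561.

Rosenthal, H.P. (1970) On relatively disjoint families of measures, with some applications to Banach space theory. *Studia Math.*, **37**, 13–36.

Santacroce, M., Siri, P. and Trivellato, B. (2016) New results on mixture and exponential models by Orlicz spaces. *Bernoulli*, **22**, 1431–1447.

Whittlesey, E.F. (1965) Analytic functions in Banach spaces. *Proc. Amer. Math. Soc.*, **16**, 1077–1083.
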